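\documentclass[reprint,amsmath,amssymb,pra,onecolumn]{revtex4-2}
\usepackage{amsthm}
\usepackage{mathtools}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Perturbation Theory for Entanglement Distillation:\\ Bell Pairs under Weak Pauli Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Bell pair that suffers the three Pauli errors with probabilities $\epsilon q_1,\epsilon q_2,\epsilon q_3$ is a support-extending perturbation of a pure state. Its two-way distillable entanglement lies between the hashing rate and the relative entropy bound $1-h(\epsilon)$, which generally differ at first order in $\epsilon$. We prove that the relative entropy bound is correct to first order if and only if one of the $q_i$ vanishes. In that case it is reached by a protocol that uses the unknown position of one error to steer the search for another. When all $q_i$ are positive, even separable operations fall short of the bound by a positive multiple of $\epsilon$; we bound this multiple on both sides but do not determine it. The shortfall is strict for every entangled Bell-diagonal two-qubit state of full rank, and hence for the two-way quantum capacity of every noisy qubit depolarizing channel that is not entanglement breaking. In contrast, PPT operations reach the bound to first order for all $q$. They therefore distill weakly depolarized Bell pairs at a strictly higher rate than separable operations do.
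\end{abstract}
\maketitle

\section{Introduction}
\subsection{Motivation}

Grace and Guha~\cite{GG} expanded entropies and distances of a perturbed state $\rho_0+\nu$ to lowest order, and suggested applications to noisy devices and channels. When $\nu$ extends the support of $\rho_0$, their expansions are governed by the block $\nu_{\rm D}$ of $\nu$ on the kernel of $\rho_0$. Such expansions settle any operational question whose answer is a known entropic formula. Here we consider a basic question for which no usable formula is known: how much entanglement can two parties distill from slightly noisy Bell pairs, if they may communicate in both directions?

Let $\Phi_0$ be the projector onto $(\ket{00}+\ket{11})/\sqrt2$, and let $\Phi_i=(I\otimes\sigma_i)\Phi_0(I\otimes\sigma_i)$ for the Pauli matrices $\sigma_1,\sigma_2,\sigma_3$. For a probability vector $q=(q_1,q_2,q_3)$ and $0<\epsilon<1/2$, set
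\begin{equation}
	\rho_{\epsilon,q}=(1-\epsilon)\Phi_0+\epsilon\sum_{i=1}^3q_i\Phi_i,
	\qquad q_*=\min_i q_i .
	\label{eq:state}
\end{equation}
Thus $\nu_{\rm D}=\epsilon\,\mathrm{diag}(q)$. Up to local unitaries, these are all the mixed entangled Bell-diagonal states of two qubits. The uniform $q$ gives the Werner states, which are produced by the depolarizing channel.

Two neighboring problems were solved recently. The entanglement cost of two qubits equals their entanglement of formation~\cite{Cost}, and the unassisted quantum capacity of a low-noise channel equals its coherent information~\cite{LowNoise1,LowNoise2}. Neither result determines the two-way distillation rate of $\rho_{\epsilon,q}$, even to first order in $\epsilon$.

\subsection{Measures of distillable entanglement}

Write $\Psi_K$ for the projector onto $K^{-1/2}\sum_{k=1}^K\ket{kk}$. For a class $\mathcal O$ of channels, $D_{\mathcal O}(\rho)$ is the supremum of $\liminf_n n^{-1}\log K_n$ over sequences $\Lambda_n\in\mathcal O$ whose fidelity $\Tr[\Psi_{K_n}\Lambda_n(\rho^{\otimes n})]$ tends to one. Throughout, $\log$ is in base two, $H$ is the Shannon entropy and $h$ is the binary entropy.

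We use three nested classes. LOCC consists of local operations with two-way classical communication. SEP consists of the separable channels, which have Kraus operators of the form $A_j\otimes B_j$. PPT consists of the channels that stay completely positive when conjugated by the partial transpose $\Gamma$. By teleportation, $D_{\rm LOCC}(\rho_{\epsilon,q})$ is also the two-way assisted quantum capacity of the corresponding Pauli channel~\cite{BDSW}. The standard bounds are
\begin{equation}
	1-h(\epsilon)-\epsilon H(q)\le D_{\rm LOCC}(\rho_{\epsilon,q})\le D_{\rm SEP}(\rho_{\epsilon,q})\le D_{\rm PPT}(\rho_{\epsilon,q})\le 1-h(\epsilon).
	\label{eq:standard}
\end{equation}
The left side is the hashing rate~\cite{BBPSSW,BDSW}. The right side is the relative entropy bound of Vedral, Plenio and Rains~\cite{VP,Rains99,Rains01}, which is also the bound of Ref.~\cite{PLOB} for Pauli channels. Both contain the singular term $-\epsilon\log(1/\epsilon)$, the cost of locating the errors. They disagree on whether one must also pay $\epsilon H(q)$ to identify the errors. They coincide only when a single $q_i$ is nonzero.

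Vollbrecht and Verstraete~\cite{VV} showed that two-way communication beats hashing at arbitrarily high fidelity. For Werner states, their two-pair protocol lowers the coefficient $H(q)=\log3$ to $\log 3-\tfrac13$. Hostens, Dehaene and De Moor~\cite{HDD} improved this further with adaptive parity checks. To our knowledge, no protocol was known to reach the upper bound to first order with more than one error type, and no upper bound below $1-h(\epsilon)$ was known at first order.

\subsection{Summary of main results}

\begin{table}[tbp]
	\centering
	\renewcommand{\arraystretch}{1.4}
	\begin{tabular}{|l|c|c|}
		\hline
		& $\nu_{\rm D}$ singular ($q_*=0$) & $\nu_{\rm D}$ of full rank ($q_*>0$)\\
		\hline\hline
		LOCC and SEP & $0\le G\le 7\epsilon^{5/4}$ & $c\,q_*^5\,\epsilon\le G\le h(q_*)\,\epsilon+7\epsilon^{5/4}$\\
		\hline
		PPT & $G=O\big(\epsilon/\log(1/\epsilon)\big)$ & $G=O\big(\epsilon/\log(1/\epsilon)\big)$\\
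		\hline
	\end{tabular}
	\caption{The gap $G=1-h(\epsilon)-D_{\mathcal O}(\rho_{\epsilon,q})$ for $\epsilon\le1/16$. The constant $c>0$ is universal.}
	\label{tab:main}
\end{table}

We decide, for every $q$ and each of the three classes, whether the upper bound in Eq.~\eqref{eq:standard} is correct to first order. Table~\ref{tab:main} collects the estimates, which have the following consequences.
\begin{itemize}
	\item With at most two error types, the error type costs nothing at first order, and $D_{\rm LOCC}=1-\epsilon\log(e/\epsilon)+O(\epsilon^{5/4})$. For Werner states the same protocol lowers the coefficient $\log 3$ to $\log3-\frac23$ (Theorem~\ref{thm:locc}).
	\item With three error types, separable operations lose a positive multiple of $\epsilon$. The relative entropy bound is unattainable by SEP whenever $q_*>0$ and $0<\epsilon<1/2$. In particular, it is not the two-way quantum capacity of the qubit depolarizing channel anywhere in this range (Theorem~\ref{thm:sep}).
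	\item PPT operations have no first-order loss (Theorem~\ref{thm:ppt}). Hence $D_{\rm SEP}<D_{\rm PPT}$ for $q_*>0$ and small $\epsilon$, and no upper bound that is valid for all PPT operations can yield Theorem~\ref{thm:sep}.
\end{itemize}
We do not find the first-order coefficient for LOCC when $q_*>0$. The constant $c$ produced by our proof is very small.

Section~\ref{sec:model} introduces notation and a polynomial attached to a separable channel. Sections~\ref{sec:locc}, \ref{sec:sep} and~\ref{sec:ppt} prove the three theorems, and Section~\ref{sec:discussion} lists open questions.

\section{Model for Distillation from Perturbed Bell Pairs}
\label{sec:model}

For $\lambda\in\{0,1,2,3\}^n$, let $\sigma_\lambda$ and $\Phi_\lambda$ be the corresponding tensor products, with $\sigma_0=I$. Let $\abs\lambda$ count the nonzero entries of $\lambda$. On $n$ qubits we use the normalized trace $\tau=2^{-n}\Tr$, the norm $\norm v_2^2=\tau(v^\dagger v)$, and the operator norm $\norm v$. Every operator has an orthonormal expansion $v=\sum_\lambda\hat v(\lambda)\sigma_\lambda$. It has \emph{degree} at most $w$ if $\hat v(\lambda)=0$ for $\abs\lambda>w$.

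For $z\in\mathbb R^3$, put $z_0=1$ and $z^\lambda=\prod_az_{\lambda_a}$, and define the self-adjoint unital map $T_z$ by $T_z(\sigma_\lambda)=z^\lambda\sigma_\lambda$. For $\theta\in[0,1]$ we abbreviate $T_{(\theta,\theta,\theta)}$ to $T_\theta$. This is the depolarizing channel on every qubit.

Call a finite family $(\alpha_j,\beta_j,v_j)$ of $n$-qubit operators \emph{admissible} if
\begin{equation}
	\begin{pmatrix}\beta_j&v_j\\ v_j^\dagger&\alpha_j\end{pmatrix}\ge0\quad\text{for all }j,
	\qquad
	\sum_j\tau\big(\beta_j\,\mathcal M(\alpha_j)\big)\le1\quad\text{for all positive unital maps }\mathcal M.
	\label{eq:admissible}
\end{equation}
Its \emph{enumerator} is the polynomial with nonnegative coefficients
\begin{equation}
	f(y)=\sum_j\tau\big(v_j^\dagger\,T_{yq}(v_j)\big)=\sum_{k=0}^nf_ky^k,
	\qquad
	f_k=\sum_j\sum_{\abs\lambda=k}q^\lambda\abs{\hat v_j(\lambda)}^2 .
	\label{eq:enumerator}
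\end{equation}
The next lemma restates constraints of Rains~\cite{Rains97,Rains01} in this language.

\begin{lemma}
	\label{lem:enumerator}
	(a) Let $\Lambda$ be a separable channel from $n$ pairs to $\mathbb C^K\otimes\mathbb C^K$, and let
	\[
	\bar W_k=\binom nk^{-1}\sum_{\abs\lambda=k}q^\lambda\Tr[\Psi_K\Lambda(\Phi_\lambda)]\in[0,1]
	\]
	be its fidelity given $k$ errors. There is an admissible family with $f_k=K2^{-n}\binom nk\bar W_k$.

	(b) The enumerator of every admissible family satisfies $\abs{f(y)}\le1$ for $-(1-2q_*)^{-1}\le y\le1$.
\end{lemma}

\begin{proof}
	(a) For Kraus operators $A_j\otimes B_j$, take $\alpha_j=A_j^T\bar A_j$, $\beta_j=B_j^\dagger B_j$ and $v_j=B_j^\dagger\bar A_j$. The block matrix in Eq.~\eqref{eq:admissible} is then a Gram matrix. Trace preservation gives $\sum_j\alpha_j\otimes\beta_j=I\otimes I$, so the sum in Eq.~\eqref{eq:admissible} equals $\tau(\mathcal M(I))=1$. Finally,
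	\[
	\Tr[\Psi_K\Lambda(\Phi_\lambda)]=\frac1{K2^n}\sum_j\abs{\Tr[A_j^TB_j\sigma_\lambda]}^2=\frac{2^n}K\sum_j\abs{\hat v_j(\lambda)}^2 .
	\]

	(b) On one qubit, $T_{yq}$ is the transpose followed by a combination of Pauli conjugations with weights $(1-y)/4$ and $(1+y(1-2q_i))/4$, $i=1,2,3$. These weights are nonnegative on the stated interval. So $T=T_{yq}$ is the transpose followed by a completely positive map. Transposing the block matrix in Eq.~\eqref{eq:admissible}, exchanging its block rows and columns, and applying that map gives
	\[
	\begin{pmatrix}T(\alpha_j)&T(v_j)\\ T(v_j)^\dagger&T(\beta_j)\end{pmatrix}\ge0 .
	\]
	This matrix has nonnegative trace pairing with the original block matrix, also after $v_j$ in the latter is multiplied by a phase. Hence
	\[
	2\abs{\tau(v_j^\dagger T(v_j))}\le\tau(\beta_jT(\alpha_j))+\tau(\alpha_jT(\beta_j))=2\tau(\beta_jT(\alpha_j)).
	\]
	Now sum over $j$.
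\end{proof}

The relative entropy bound is the inequality $f_w\le f(1)\le1$ at the typical error count $w\approx\epsilon n$. The interval in part (b) extends beyond the unit disc exactly when $q_*>0$, which is the source of the dichotomy in Table~\ref{tab:main}.

\section{Perturbation Theory for Two-Way Protocols}
\label{sec:locc}

Local unitaries permute the three error types, so we may assume $q_3=q_*$. Say that pair $a$ is \emph{flipped}, and write $x_a=1$, if $\lambda_a\in\{1,2\}$. Otherwise $x_a=0$. Measuring both halves of a pair in the computational basis reveals $x_a$ and destroys the pair. If $x_a$ had conditional probability $1/2$, this buys one bit for one pair, the same price that hashing pays. It also removes the need to tell $\sigma_1$ from $\sigma_2$ on that pair. This mechanism is due to Refs.~\cite{VV,HDD}. Our contribution is a way to catch almost every flip by such an unbiased measurement.

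A \emph{search} on a random bit string $x$ is a finite adaptive sequence of parity queries whose answers $Y_1,Y_2,\dots$ determine $x$. Some queries of a single coordinate are designated, before they are asked, as \emph{probes}. No coordinate is probed twice, and every coordinate with $x_a=1$ must be probed, even if its value is already known. Let $\eta_t$ be the entropy of $Y_t$ given the observed values of the earlier answers. The \emph{waste} of the search is
\begin{equation}
	\Delta=\E\sum_{t\text{ a probe}}(1-\eta_t).
\end{equation}

\begin{lemma}[cf.\ Refs.~\cite{VV,HDD}]
	\label{lem:breeding}
	Consider $L$ independent, identically distributed Bell-diagonal blocks of pairs, and a search of waste $\Delta$ on the flip string $x$ of one block. Using LOCC and perfect Bell pairs, one can carry out the search on all blocks without changing the labels of the unprobed pairs. With probability tending to one, all answers are correct, and the probed pairs and consumed perfect pairs number at most $L(H(x)+\Delta+o(1))$ in total.
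\end{lemma}

\begin{proof}
	Any parity of flip bits can be read with one perfect pair. Both parties apply CNOT gates from the chosen pairs to the perfect pair and then measure it, which leaves the labels of the chosen pairs unchanged~\cite{BBPSSW}. Coordinates already probed are known and can be left out of a parity.

	Perform step $t$ on all blocks together. Each probe is a direct measurement and costs one pair. For the other blocks, linear source coding with side information~\cite{Csiszar} recovers the string of answers from $L(\E[\eta_t\mathbf 1\{t\text{ is not a probe}\}]+o(1))$ of its parities. Each of these is itself a parity of flip bits. Summing over $t$ and using $\E\sum_t\eta_t=H(x)$ proves the claim.
\end{proof}

Ordinary bisection ends with two candidates for one flip, and half of the time the flip is then inferred instead of probed. We arrange instead that the candidates have probabilities $\frac12,\frac14,\frac18,\dots$. This distribution is supplied by the position of another flip.

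\begin{lemma}
	\label{lem:search}
	Let $m=2^k\ge2$, and let $x$ consist of $m$ groups of $m^2$ bits. Suppose that, conditioned on an event of probability $1-\zeta$, each group contains exactly one $1$, at independent uniform positions. Then there is a search with $\Delta\le2+\zeta m^3$.
\end{lemma}

\begin{proof}
	Index group $i$ as $x_{i,r,s}$ with $r,s\in\{0,\dots,m-1\}$, and let $\oplus$ be bitwise addition. Let $u(r)\in\{0,\dots,k\}$ be the number of binary digits of $r$, with $u(0)=0$. Every bit of
	\[
	R_i=\bigoplus_{r,s}x_{i,r,s}\,r,\qquad S_i=\bigoplus_{r,s}x_{i,r,s}\,s,\qquad U_i=\bigoplus_{r,s}x_{i,r,s}\,u(r)
	\]
	is a parity of $x$. For $i=1,\dots,m-1$ in turn, query $R_i$ and $V_i=S_i\oplus U_{i+1}$. Then probe the coordinates $(i,R_i,V_i\oplus u)$ for $u=k,k-1,\dots,0$, stopping if a $1$ is found. After these rounds, query all coordinates and probe every $1$ that has not been probed.

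	Condition on the stated event. Then $(R_i,S_i)$ is the position of the $1$ in group $i$, and $U_i=u(R_i)$. Before the probes of round $i$, the history is a function of $R_1,\dots,R_i$, $S_1,\dots,S_{i-1}$ and $V_i$. Since $S_i$ is uniform, $U_{i+1}$ is independent of this history. The probe with index $u$ finds the $1$ exactly when $U_{i+1}=u$, and
	\[
	\Pr[U_{i+1}=u\mid U_{i+1}\le u]=2^{u-1}/2^u=1/2\qquad(1\le u\le k).
	\]
	So only the probe with $u=0$ is wasteful, and it is reached with probability $1/m$. The last group adds one wasteful probe. The conditional waste is therefore at most $2$.

	On the complementary event there are at most $m^3$ probes. Revealing which event occurred can only lower the expected conditional entropies, so $\Delta$ is at most the average of the two conditional wastes.
\end{proof}

\begin{theorem}
	\label{thm:locc}
	For every $q$ and $0<\epsilon\le1/16$,
	\begin{equation}
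		D_{\rm LOCC}(\rho_{\epsilon,q})\ge1-h(\epsilon)-\epsilon\,h(q_*)-7\epsilon^{5/4}.
	\end{equation}
\end{theorem}

\begin{proof}
	The flip bits are independent with mean $\mu=\epsilon(1-q_3)$. Let $m$ be the largest power of two with $m\le\mu^{-1/4}$. Then $m\ge2$, $m>\mu^{-1/4}/2$ and $m^2\mu\le1/4$. Split the pairs into groups of $m^2$, and learn the parity of each group at the cost of its entropy, as in Lemma~\ref{lem:breeding}. Given these parities, the groups remain independent.

	On each even group, query all coordinates and then probe the flips. The expected number of flips that lie in groups with at least two flips is at most $m^2\mu^2$ per input pair. This bounds the waste on even groups.

	Collect the odd groups into blocks of $m$. There are asymptotically at most $\mu/m$ blocks per input pair. An odd group has three or more flips with probability at most
	\[
	\frac{(m^2\mu)^3/6}{m^2\mu(1-m^2\mu)}\le m^4\mu^2 .
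	\]
	So Lemma~\ref{lem:search} applies with $\zeta\le m^5\mu^2$. The total waste per input pair is at most
	\[
	m^2\mu^2+\frac\mu m\,(2+m^8\mu^2)\le\mu^{3/2}+6\mu^{5/4}\le7\epsilon^{5/4}.
	\]
	By Lemma~\ref{lem:breeding} and the chain rule, the cost so far is at most $h(\mu)+7\epsilon^{5/4}$ per pair.

	The surviving pairs are unflipped, so they form a fraction at most $1-\mu$. They carry independent $\sigma_3$ errors with probability $\epsilon q_3/(1-\mu)$, which hashing removes at the cost of their entropy. The bound follows from
	\[
	h(\mu)+(1-\mu)\,h\Big(\frac{\epsilon q_3}{1-\mu}\Big)=h(\epsilon)+\epsilon\,h(q_3).
	\]

	It remains to supply the perfect pairs that are borrowed along the way. We may assume that the claimed rate is positive. Process the input in many equal portions, so that the output of each portion supplies the next. The first supply is distilled from an arbitrarily small fraction of the input by hashing, whose rate is positive for $\epsilon\le1/16$.
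\end{proof}

\section{Perturbation Theory for Separable Operations}
\label{sec:sep}

Suppose that a separable protocol nearly reaches $1-h(\epsilon)$. Its enumerator then behaves like $y^w$ just inside the unit circle, where $w\approx\epsilon n$. By Lemma~\ref{lem:enumerator}, it must stop growing along the negative axis at $y=-1$. We will see that an analytic function can do this only if it grows much faster in nearby directions.

A contradiction therefore needs a growth bound $e^{Cw}$ outside the disc, with $C$ independent of $\epsilon$. The degree bound gives only $e^{O(n)}=e^{O(w/\epsilon)}$. We obtain the required bound by modifying the family, adding a little noise and removing the large eigenvalues of $\alpha_j$ and $\beta_j$. The first lemma controls the effect of this removal on low-degree coefficients.

\begin{lemma}
	\label{lem:moment}
	Let $\alpha,\beta\ge0$, let $0<\delta\le1$, and let $p\ge2$ be an integer. If $g$ has degree at most $w$ and $\norm g_2=1$, then
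	\begin{equation}
		\tau\big(\beta\,g\,T_{1-\delta}(\alpha)\,g^\dagger\big)\le\Big(\frac{144p}\delta\Big)^w\,\tau\big(\beta\,T_{1-\delta}(\alpha)\big)^{1-1/p}\,\big(\norm\alpha\norm\beta\big)^{1/p}.
		\label{eq:moment}
	\end{equation}
\end{lemma}

\begin{proof}
	On one qubit, $T_{1-\delta}$ has the dilation $J=\sum_{l=0}^3\sqrt{\pi_l}\,\sigma_l\otimes\ket l$, with $\pi_0=1-3\delta/4$ and $\pi_1=\pi_2=\pi_3=\delta/4$. Write $\sigma_i\sigma_l=\chi_{il}\sigma_{i\oplus l}$ with $\abs{\chi_{il}}=1$. Define operators on the environment by
	\[
	s_i\ket{i\oplus l}=\chi_{il}\sqrt{\pi_l/\pi_{i\oplus l}}\,\ket l .
	\]
	Then $(\sigma_i\otimes I)J=(I\otimes s_i)J$ and $s_0=I$. For $i\ne0$, the matrix $s_i$ has zero diagonal and $\norm{s_i}^2\le4/\delta$.

	Pass to $n$ qubits by tensor products, and put $\tilde g=\sum_\lambda\hat g(\lambda)s_\lambda$, so that $(g\otimes I)J=(I\otimes\tilde g)J$. The left side of Eq.~\eqref{eq:moment} equals $\varphi(\tilde g^\dagger\tilde g)$ for the positive functional
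	\[
	\varphi(Y)=2^{-n}\Tr[(\beta\otimes Y)J\alpha J^\dagger].
	\]
	We have $\varphi(I)=\tau(\beta T_{1-\delta}(\alpha))$. For $Y\ge0$ we also have $\varphi(Y)\le\norm\alpha\norm\beta\Tr[\pi^{\otimes n}Y]$, where $\pi=\mathrm{diag}(\pi_l)$. H\"older's inequality for the spectral measure of $Y$ gives $\varphi(Y)\le\varphi(I)^{1-1/p}\varphi(Y^p)^{1/p}$. It remains to prove
	\begin{equation}
		\Tr\big[\pi^{\otimes n}(\tilde g^\dagger\tilde g)^p\big]\le(144p/\delta)^{pw}.
		\label{eq:envmoment}
	\end{equation}

	Expand the left side over $2p$ strings $\lambda$. Each trace factorizes over sites. It vanishes if some site lies in the support of exactly one of the strings, and otherwise it has modulus at most $(4/\delta)^{pw}$. Let $\xi_1,\dots,\xi_n$ be independent, each equal to $2$ with probability $1/3$ and to $-1$ otherwise. Then $\E\xi_a=0$, $\E\xi_a^2=2$, and $\E\xi_a^k\ge1$ for all $k\ge2$. Comparing term by term,
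	\[
	\Tr\big[\pi^{\otimes n}(\tilde g^\dagger\tilde g)^p\big]\le(4/\delta)^{pw}\,\E X^{2p},
	\qquad
	X=\sum_\lambda\abs{\hat g(\lambda)}\prod_{a:\lambda_a\ne0}\xi_a .
	\]
	At most $3^w$ of the strings share any one support, so $\E X^2\le6^w$ by Cauchy--Schwarz.

	We now use classical hypercontractivity~\cite[Theorem 10.21]{ODonnell}. It states that a multilinear polynomial of degree at most $w$, in independent variables whose values all have probability at least $\omega$, satisfies $\norm X_{L^r}\le(\sqrt{r-1}\,\omega^{1/r-1/2})^w\norm X_{L^2}$ for $r>2$. With $r=2p$ and $\omega=1/3$ this gives $\E X^{2p}\le(6p)^{pw}6^{pw}$, and Eq.~\eqref{eq:envmoment} follows.
\end{proof}

The operator norms enter Eq.~\eqref{eq:moment} only through the power $1/p$. This lets us lower them in stages, ending with a bound that does not involve $n$.

\begin{lemma}
	\label{lem:flatten}
	Let $f$ be the enumerator of an admissible family, and let $w\ge8$ and $C\ge50$ be integers. There are an admissible family $(\alpha_j',\beta_j',v_j')$, with enumerator $f'$, and a number $\theta\in[1-2e^{-C/2},1]$ such that
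	\begin{equation}
		\sum_j\norm{v_j'}_2^2\le e^{Cw},
		\qquad
		\abs[\Big]{\sqrt{f_k'}-\theta^k\sqrt{f_k}}\le e^{-Cw/8}\quad(0\le k\le w).
		\label{eq:flatten}
	\end{equation}
\end{lemma}

\begin{proof}
	Fix $a_j=\tau(\alpha_j)$ and $b_j=\tau(\beta_j)$ from the original family, discarding indices with $a_jb_j=0$, for which $v_j=0$. The choice $\mathcal M=\tau(\cdot)I$ in Eq.~\eqref{eq:admissible} gives $\sum_ja_jb_j\le1$. Say that an admissible family on the same index set has \emph{level} $p$ if, for all $j$,
	\[
	\tau(\alpha_j)\le a_j,\qquad\tau(\beta_j)\le b_j,\qquad\norm{\alpha_j}\le e^{pw}a_j,\qquad\norm{\beta_j}\le e^{pw}b_j .
	\]
	The original family has level $n+C$. We measure changes in the seminorm
	\[
	\ell(v)=\Big(\sum_j\sum_{\abs\lambda\le w}\abs{\hat v_j(\lambda)}^2\Big)^{1/2}.
	\]

	Take a family of integer level $p>C$, and set $\delta=e^{-p/2}$ and $T=T_{1-\delta}$. Let $P_j$ project onto the eigenvalues of $T(\alpha_j)$ above $e^{(p-1)w}a_j$. Let $Q_j$ project onto those of $T(\beta_j)$ above $e^{(p-1)w}b_j$. Both projectors have normalized trace at most $e^{-(p-1)w}$. Define
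	\[
	\alpha_j^+=P_j^\perp T(\alpha_j),\qquad\beta_j^+=Q_j^\perp T(\beta_j),\qquad v_j^+=Q_j^\perp T(v_j)P_j^\perp .
	\]
	The new block matrix is a compression of a positive one. Since $\alpha_j^+\le T(\alpha_j)$ and $\beta_j^+\le T(\beta_j)$, the second condition in Eq.~\eqref{eq:admissible} follows from the old one applied to $T\mathcal MT$. So the new family is admissible and has level $p-1$.

	By block positivity, $T(v_j)=T(\beta_j)^{1/2}U_jT(\alpha_j)^{1/2}$ for a contraction $U_j$. Moreover
	\[
	\norm{U_j-Q_j^\perp U_jP_j^\perp}_2^2\le\tau(P_j)+\tau(Q_j)\le2e^{-(p-1)w}.
	\]
	Thus, for every $g_j$ of degree at most $w$ with $\norm{g_j}_2=1$, Cauchy--Schwarz and Lemma~\ref{lem:moment} give
	\begin{align*}
		\abs[\big]{\tau\big(g_j^\dagger(T(v_j)-v_j^+)\big)}^2
		&\le2e^{-(p-1)w}\,\tau\big(T(\beta_j)\,g_j\,T(\alpha_j)\,g_j^\dagger\big)\\
		&\le2e^{-(p-1)w}\Big(\frac{144p}\delta\Big)^we^{2w}\;\tau\big(T(\beta_j)T(\alpha_j)\big)^{1-1/p}(a_jb_j)^{1/p}.
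	\end{align*}
	Maximize over each $g_j$ and sum over $j$. By H\"older's inequality and admissibility, the product of the last two factors sums to at most one. Since $144e^3p\le e^{p/4}$ for $p\ge50$,
	\[
	\ell\big(T(v)-v^+\big)^2\le2\big(144e^3p\,e^{-p/2}\big)^w\le2e^{-pw/4}.
	\]

	Repeat this step from level $n+C$ down to level $C$. The depolarizing maps compose to $T_\theta$ with $\theta\ge1-\sum_{p>C}e^{-p/2}\ge1-2e^{-C/2}$. They do not increase $\ell$, so
	\[
	\ell\big(T_\theta(v)-v'\big)\le\sqrt2\sum_{p>C}e^{-pw/8}\le e^{-Cw/8}.
	\]
	As $q^\lambda\le1$, the triangle inequality gives the second claim in Eq.~\eqref{eq:flatten}. For the first claim, factor $v'_j$ through a contraction as above to get $\norm{v_j'}_2^2\le\norm{\beta_j'}\,\tau(\alpha_j')\le e^{Cw}a_jb_j$.
\end{proof}

Next comes the analytic step. It uses only the maximum principle and the mean value inequality for subharmonic functions~\cite{Ransford}.

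\begin{lemma}
	\label{lem:corner}
	For each $r\in(0,1)$ there is $\kappa\in(0,1]$ with the following property. Let $0<t_0\le\ln3$ and $C,M\ge1$, and let $w$ be a positive integer. If $f$ is a polynomial with nonnegative coefficients such that
	\[
	\abs f\le1\ \text{on }[-e^{t_0},1],\qquad f(e^{t_0})\le e^{Cw},\qquad f(r)\le Mr^w,
	\]
	then $f_w\le M\exp(-\kappa\,t_0^4\,w/C^2)$.
\end{lemma}

\begin{proof}
	Assume $f\ne0$. The function $u(y)=w^{-1}\ln\abs{f(y)/(My^w)}$ is subharmonic for $y\ne0$. Since $\abs{f(y)}\le f(\abs y)$, it is nonpositive on the circles $\abs y=r$ and $\abs y=1$, and hence on the annulus between them.

	Write $y=-e^\zeta$ with $\zeta=t+is$. Consider the quarter disc $t,s>0$, $\abs\zeta<t_0$. The function $w^{-1}\ln\abs f$ is at most $0$ on its two straight sides and at most $C$ on its arc. With $\xi=\zeta^2/t_0^2$, the harmonic measure of the arc is
	\[
	\frac2\pi\arctan\frac{2\,\mathrm{Im}\,\xi}{1-\abs\xi^2},
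	\]
	which is at most $2\,\mathrm{Im}\,\xi=4ts/t_0^2$ when $\abs\zeta\le t_0/2$. The same argument applies for $s<0$. Therefore
	\begin{equation}
		u\le-t+\frac{4Ct\abs s}{t_0^2}\qquad(t\ge0,\ \abs\zeta\le t_0/2).
		\label{eq:cornerbound}
	\end{equation}

	Put $d=\min\{1,\ln(1/r)\}\,t_0^2/(16C)$. Take a circle of radius $d$ in the $\zeta$ plane, centered at $is_0$ with $\abs{s_0}\le d$. On its right half, Eq.~\eqref{eq:cornerbound} gives $u\le-t/2$. Its left half corresponds to points of the annulus, where $u\le0$. The mean value inequality then gives $u\le-d/(2\pi)$ at its center. These centers form an arc of length $2d$ on the circle $\abs y=1$.

	Seen from the point $\sqrt r$, the harmonic measure of the annulus has a density on the outer circle that is bounded below by some $k_r>0$. Hence $u(\sqrt r)\le-k_rd^2/\pi$. The claim follows from $f_w\le r^{-w/2}f(\sqrt r)=Me^{wu(\sqrt r)}$.
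\end{proof}

\begin{theorem}
	\label{thm:sep}
	For every $\epsilon_1\in(0,1/2)$ there is $c>0$, depending only on $\epsilon_1$, such that for all $q$ and all $0<\epsilon\le\epsilon_1$,
	\begin{equation}
		D_{\rm SEP}(\rho_{\epsilon,q})\le1-h(\epsilon)-c\,q_*^5\,\epsilon .
		\label{eq:sep}
	\end{equation}
	At any higher rate, the fidelity of separable protocols tends to zero.
\end{theorem}

\begin{proof}
	Fix $r$ with $\epsilon_1/(1-\epsilon_1)<r<1$, and fix $\phi\in(0,1]$. Consider a separable channel with output dimension $K$ whose fidelity on $\rho_{\epsilon,q}^{\otimes n}$ is at least $\phi$, where $n$ is large. Let $f$ be its enumerator from Lemma~\ref{lem:enumerator}. The fidelity is a binomial average of the $\bar W_k$. So there is $w$ with $\abs{w-\epsilon n}\le n^{2/3}$ and $\bar W_w\ge\phi/2$. This gives
	\begin{equation}
		K2^{-n}\binom nw\le\frac2\phi\,f_w\le\frac2\phi .
		\label{eq:fw}
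	\end{equation}
	If $q_*=0$ we are done. Otherwise we must show that $f_w$ is exponentially small in $w$.

	For $k\le w$ we have $\binom n{k-1}\le r\binom nk$. Together with $\bar W_k\le1$ and Eq.~\eqref{eq:fw}, this yields
	\begin{equation}
		f_kr^k\le(2/\phi)\,r^w\qquad(k\le w).
		\label{eq:low}
	\end{equation}

	Let $e^{t_0}=(1-2q_*)^{-1}$, so that $2q_*\le t_0\le\ln3$. Take $\kappa$ from Lemma~\ref{lem:corner}. Choose $C_0\ge50$, depending only on $r$, with $e^{-C_0/4}\le r$ and $C_0^{10}e^{-C_0/2}\le\kappa$. Both inequalities persist for $C=\lceil C_0q_*^{-1/2}\rceil$. Apply Lemma~\ref{lem:flatten} with this $C$. We check the three hypotheses of Lemma~\ref{lem:corner} for the resulting $f'$.

	The first is Lemma~\ref{lem:enumerator}(b). For the second, each $q_i$ is at most $1-2q_*=e^{-t_0}$, so $f'(e^{t_0})\le\sum_j\norm{v'_j}_2^2\le e^{Cw}$. For the third, Eqs.~\eqref{eq:flatten} and~\eqref{eq:low} give
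	\[
	f'(r)\le\sum_{k\le w}\big(2f_k+2e^{-Cw/4}\big)r^k+r^wf'(1)\le Mr^w,\qquad M=\frac{7(w+1)}\phi .
	\]
	Thus $f'_w\le Me^{-\gamma w}$ with $\gamma=\kappa t_0^4/C^2$.

	Since $q_*\ge C^{-2}$, we have $\gamma\ge16\kappa C^{-10}\ge16e^{-C/2}$. It follows that $\theta^{-2}\le\exp(8e^{-C/2})\le e^{\gamma/2}$. Also $\gamma\le C/4$. Using Eq.~\eqref{eq:flatten} again,
	\[
	f_w\le\theta^{-2w}\big(\sqrt{f'_w}+e^{-Cw/8}\big)^2\le4Me^{-\gamma w/2}.
	\]
	Finally, $\gamma\ge4\kappa q_*^5/C_0^2$. Substitution in Eq.~\eqref{eq:fw} gives
	\[
	\frac1n\log K\le1-h(\epsilon)-\frac{2\kappa}{C_0^2}\,q_*^5\,\epsilon+o(1).
	\]
	The constant does not depend on $\phi$, so both assertions follow.
\end{proof}

Theorems~\ref{thm:locc} and~\ref{thm:sep} combine into the announced criterion.

\begin{corollary}
	Fix $q$, and let $\mathcal O$ be LOCC or SEP. Then $D_{\mathcal O}(\rho_{\epsilon,q})=1-h(\epsilon)+o(\epsilon)$ as $\epsilon\to0$ if and only if $q_1q_2q_3=0$. The same holds for the two-way assisted quantum capacity of the Pauli channel with error probabilities $\epsilon q_1,\epsilon q_2,\epsilon q_3$.
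\end{corollary}

\section{Perturbation Theory for PPT Operations}
\label{sec:ppt}

Lemma~\ref{lem:flatten} acts on individual product Kraus operators, which a PPT channel need not have. We now show that PPT channels can indeed exploit rapidly growing enumerators.

We use Rains' theorem~\cite{Rains01}: if $0\le W\le I$ and $\norm{W^\Gamma}\le1/K$, then for any state $\rho$ some PPT channel attains fidelity $\Tr[W\rho]$ with $\Psi_K$. The next lemma reduces the condition on $W^\Gamma$ to a polynomial bound.

\begin{lemma}
	\label{lem:bernstein}
	Let $W=\sum_\lambda\omega_{\abs\lambda}\Phi_\lambda$ with real $\omega_k$ that vanish for $k>N$, where $1\le N\le n/2$. Put $F(y)=\sum_k\omega_k\binom nky^k$. Then
	\begin{equation}
		\norm{W^\Gamma}\le2^{-n}\sqrt{n+1}\;e^{2N^2/n}\max_{-3\le y\le1}\abs{F(y)}.
	\end{equation}
\end{lemma}

\begin{proof}
	The operators $\Phi_0^\Gamma$ and $(I-\Phi_0)^\Gamma$ take the values $(\frac12,\frac12)$ on the symmetric subspace and $(-\frac12,\frac32)$ on the antisymmetric one. So the eigenvalues of $W^\Gamma$ are $(-1)^j2^{-n}P(j)$ for $0\le j\le n$, where
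	\[
	P(j)=\sum_k\omega_k\,[t^k]\,(1+t)^{n-j}(1-3t)^j
	\]
	and $[t^k]$ extracts a coefficient. The polynomial $P$ has degree at most $N$.

	Let $\mathcal B$ be the Bernstein operator, $(\mathcal BP)(x)=\E P(\mathrm{Bin}(n,x))$. The binomial theorem gives $(\mathcal BP)(x)=F(1-4x)$. Give both $\{0,\dots,n\}$ and $[0,1]$ the uniform probability measure. The adjoint $\mathcal B^*$ then averages against the $\mathrm{Beta}(j+1,n-j+1)$ distribution, and
	\[
	\mathcal B\prod_{i<k}(j-i)=x^k\prod_{i<k}(n-i),\qquad\mathcal B^*x^k=\prod_{i<k}\frac{j+1+i}{n+2+i},
	\]
	where the products start at $i=0$. Thus the self-adjoint operator $\mathcal B^*\mathcal B$ is triangular on polynomials of degree at most $N$. Its eigenvalues there are the classical ones~\cite{Derriennic},
	\[
	\prod_{i<k}\frac{n-i}{n+2+i}\ge\prod_{i<k}e^{-4(i+1)/n}\ge e^{-4N^2/n}\qquad(k\le N).
	\]
	Hence $\max_j\abs{P(j)}\le\sqrt{n+1}\,\norm P_{L^2}\le\sqrt{n+1}\,e^{2N^2/n}\norm{\mathcal BP}_{L^2}$.
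\end{proof}

\begin{theorem}
	\label{thm:ppt}
	As $\epsilon\to0$, uniformly in $q$,
	\begin{equation}
		D_{\rm PPT}(\rho_{\epsilon,q})=1-h(\epsilon)-O\Big(\frac\epsilon{\log(1/\epsilon)}\Big).
	\end{equation}
\end{theorem}

\begin{proof}
	By Eq.~\eqref{eq:standard}, only achievability needs proof. Fix a small $\epsilon$ and let $n$ be large. Put
	\[
	w=\lceil\epsilon n+n^{2/3}\rceil,\qquad l=\big\lfloor\tfrac1{10}\ln(1/\epsilon)\big\rfloor,\qquad F_0(y)=\sum_{k\le w}\binom nky^k,\qquad Z=F_0(1)\le2^{nh(w/n)}.
	\]
	The polynomial $F_0$ describes the test that accepts up to $w$ errors. It obeys $\abs{F_0(y)}\le Z\max\{1,\abs y\}^w$, which is too large near $y=-3$. We will cancel this growth with terms of high degree. Write $\norm\cdot_1$ for the sum of the absolute values of the coefficients of a polynomial.

	Let $u(y)=1-\big(1-(y/3)^{2l}\big)^{9^{l-1}}$. This polynomial is divisible by $y^2$, takes values in $[0,1]$ on $[-3,3]$, and has $\norm u_1\le e^{1/9}-1<1/8$. For $5^{1/l}\le\abs y\le3$ it satisfies $1-u(y)\le e^{-25/9}<1/8$. Define
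	\[
	A(y)=\sum_{i<6w}\binom{12w}i\,u(y)^i\,(1-u(y))^{12w-i}.
	\]
	Then $0\le A\le1$ on $[-3,3]$, and $A\le2^{12w}8^{-6w}\le3^{-w}$ for $5^{1/l}\le\abs y\le3$. Consequently $\abs{F_0A}\le Z\,5^{w/l}$ on $[-3,1]$. The complementary binomial sum $1-A$ is divisible by $y^{12w}$ and has $\norm{1-A}_1\le2^{12w}(9/64)^{6w}\le1$. So
	\[
	F_0A=F_0+\sum_{k\ge12w}c_ky^k,\qquad\sum_k\abs{c_k}\le Z .
	\]

	It remains to repair the negative coefficients. For $k\ge12w$, let $\Pi_k$ consist of the terms of $((1+y)/2)^{2k}$ of degree greater than $2w$. On $[-3,1]$, the omitted terms have total modulus at most
	\[
	4^{-k}\sum_{i\le2w}\binom{2k}i3^i\le4^{-k}\,9^{2w}\,(4/3)^{2k}\le1 .
	\]
	Hence $\abs{\Pi_k}\le2$ there. The coefficients of $\Pi_k$ are nonnegative and sum to at most one, and its coefficient of $y^k$ is at least $1/(2k+1)$. Set
	\[
	F=F_0A+\sum_k(2k+1)\abs{c_k}\,\Pi_k .
	\]
	Its degree satisfies $N\le6l\,9^lw$, which is at most $n/2$ for small $\epsilon$. On $[-3,1]$ we have $\abs F\le Z(5^{w/l}+2n)$.

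	The coefficient of $y^k$ in $F$ equals $\binom nk$ for $k\le w$ and vanishes for $w<k\le2w$. For $2w<k\le N$ it lies in $[0,(n+1)Z]$, and $(n+1)Z\le\binom n{2w}\le\binom nk$ for large $n$. So $F$ has the form in Lemma~\ref{lem:bernstein}, with all $\omega_k\in[0,1]$ and $\omega_k=1$ for $k\le w$. The associated $W$ satisfies $0\le W\le I$ and $\Tr[W\rho_{\epsilon,q}^{\otimes n}]\to1$. By Lemma~\ref{lem:bernstein} and Rains' theorem,
	\[
	D_{\rm PPT}(\rho_{\epsilon,q})\ge1-h(\epsilon)-\frac{\epsilon\log5}l-\frac{72}{\ln2}\,l^2\,81^l\,\epsilon^2 .
	\]
	Since $81^l\le\epsilon^{-1/2}$, this proves the theorem.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The entropy expansion of Ref.~\cite{GG} makes the hashing rate depend on the full spectrum of $\nu_{\rm D}$. For Pauli perturbations of a Bell pair, the relative entropy bound depends only on $\Tr\nu_{\rm D}$. We have shown that the trace alone gives the first-order answer for PPT operations. For LOCC and separable operations, it does so exactly when $\nu_{\rm D}$ is singular.

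The main open question is the first-order coefficient when $\nu_{\rm D}$ has full rank. For Werner states, the gap lies asymptotically between $c\,\epsilon$ and $h(1/3)\,\epsilon\approx0.918\,\epsilon$. We do not know whether LOCC and SEP have the same coefficient. We have also not treated non-Pauli noise such as amplitude damping, higher local dimensions, or unperturbed states that are not maximally entangled. Finally, our converse uses the partial transpose, so it gives no bound on distillable secret key. It leaves open whether the key rate of Werner states reaches $1-h(\epsilon)$ to first order.

\end{document}
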